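# WELL-CONDITIONED DIVERGENCE-FREE BASES AND SCHILDERS FACTORIZATIONS FOR STOKES PROBLEMS ON LIPSCHITZ DOMAINS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the choice of nullspace basis in Schilders' factorization of a constraint preconditioner for the Stokes equations with no-slip boundary conditions. For conforming finite elements that satisfy a local inf-sup condition on quasi-uniform meshes of a Lipschitz polyhedron, we construct a basis of the discretely divergence-free velocities in which the mass and stiffness matrices are both spectrally equivalent to diagonal matrices, uniformly in the mesh size. The dimension and topology are arbitrary, and no mesh hierarchy is needed. For $n$ unknowns the basis is built and applied in $O(n)$ operations. In exact arithmetic, the resulting conjugate gradient method reduces the velocity error by a factor $\varepsilon$ in $O(n\log(1/\varepsilon))$ operations, uniformly in the viscosity and time step. The construction also gives, on every bounded Lipschitz domain, a basis of compactly supported divergence-free wavelets that is stable in both $L^2$ and $H^1$. The constants depend on the domain.

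**Key words.** constraint preconditioning, nullspace basis, Stokes equations, divergence-free wavelets, conjugate gradient method

**AMS subject classifications.** 65F08, 65F10, 65N30, 42C40

## 1. Introduction.

Mixed finite element approximation of incompressible flow in a domain $\Omega\subset\mathbb R^d$, $d\ge2$, leads to systems

$$
\underbrace{\begin{bmatrix}A&B^T\\ B&0\end{bmatrix}}_{\mathcal A}\begin{bmatrix}u\\ p\end{bmatrix}=\begin{bmatrix}b_1\\ b_2\end{bmatrix},\qquad u^TAu=\nu\|\nabla u\|^2+\sigma\|u\|^2. \tag{1.1}
$$

Here $B\in\mathbb R^{m\times n}$ is a discrete divergence of full rank, $\|\cdot\|$ is the $L^2$ norm, and the constants $\nu,\sigma\ge0$ are not both zero. Velocities vanish on $\partial\Omega$ and are identified with their coefficient vectors.

The conjugate gradient (CG) method can be applied to (1.1) with a *constraint preconditioner*, in which $A$ is replaced by a matrix $G$ and $B$ is retained [12, 16]. Dollar and Wathen [10] proposed to define the preconditioner through Schilders' factorization

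$$
\mathcal P=\begin{bmatrix}G&B^T\\B&0\end{bmatrix}
=\mathcal P_1\begin{bmatrix}D_1&0&I\\0&D_2&0\\I&0&0\end{bmatrix}\mathcal P_1^T,\qquad
\mathcal P_1=\begin{bmatrix}B_1^T&0&L_1\\B_2^T&L_2&E\\0&0&I\end{bmatrix}, \tag{1.2}
$$

where $B=[B_1\ B_2]$ and $B_1$, $L_2$ are nonsingular. They worked with $L_2=I$ and left the choice of this factor open. On their Stokes examples the iteration counts grew quickly with $n$, and they concluded in favor of block preconditioners of optimal complexity.

Multiplying out (1.2) shows that

$$
Z=\begin{bmatrix}-B_1^{-1}B_2\\ I\end{bmatrix}L_2^{-T}\quad\text{satisfies}\quad BZ=0,\qquad Z^TGZ=D_2 . \tag{1.3}
$$

Every basis of the nullspace of $B$ has this form. To choose $L_2$ is therefore to choose a divergence-free basis, and we would like one that is cheap to apply and makes $Z^TAZ$ equivalent to a diagonal matrix.

This is an old difficulty of the nullspace method [3, section 6]. Local divergence-free bases are known for particular elements [13, 14], but bases of this kind are conditioned like fourth-order problems [11]. Oswald [18] gave an optimal multilevel preconditioner for divergence-free approximations in two dimensions. Stable divergence-free bases on $\mathbb R^d$ are due to Lemarié-Rieusset [17] and to Battle and Federbush [2], and there are versions on squares and hypercubes [15, 21], which rely on the product structure of the domain. Operator-adapted wavelets on nested meshes are considered in [5], and scalar multiscale decompositions on general domains in [7]. To our knowledge, no stable basis of locally supported divergence-free functions has been available on general three-dimensional domains, for either the continuous or the discrete problem.

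We construct such bases. Section 2 introduces divergence-free splines on a Lipschitz domain. Section 3 contains the main algebraic step, which produces a local, well-conditioned basis for the nullspace of a local matrix with a local right inverse and sufficiently many local null vectors. In section 4 we obtain wavelets on every bounded Lipschitz domain (Theorem 4.2). In section 5 we treat locally inf-sup stable elements on quasi-uniform meshes (Theorem 5.1). Section 6 shows that (1.2) then has optimal complexity, whereas for the lowest-order Taylor–Hood element the choices $L_2=I$ with $D_2$ diagonal or $D_2=A_{2,2}$ are ill-conditioned for every $B_1$.

We write $|\cdot|$ for the Euclidean norm and $\mathbf 1_i$ for a coordinate vector. The symbols $\lesssim$ and $\simeq$ hide constants that may depend on $\Omega$, the spline order, and the constants of the element and mesh, but not on any mesh size, level, $\nu$, or $\sigma$. Fields on $\Omega$ are extended by zero.

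## 2. Divergence-free splines on a Lipschitz domain.

Let $\Omega$ be a bounded, connected Lipschitz domain, and put $\rho(x)=\operatorname{dist}(x,\partial\Omega)$ for $x\in\mathbb R^d$. We use the following standard properties, in which $0<c\le 1$ and $t_0>0$ depend on $\Omega$.

- **(D1)** Every ball of radius $t\le t_0$ centered in $\overline\Omega$ contains a ball of radius $ct$ that lies in $\Omega$.
- **(D2)** Any $x,y\in\Omega$ are joined in $\Omega$ by a curve of length at most $|x-y|/c$ on which $\rho\ge c\min(\rho(x),\rho(y))$.
- **(D3)** The integral of $\rho^{-1/2}$ over any ball of radius $t$ is $O(t^{d-1/2})$, and Hardy's inequality $\|u/\rho\|\lesssim\|\nabla u\|$ holds on $H^1_0(\Omega)$.

Let $\mathcal V^0$ and $\mathcal V^1$ be the closures, in $L^2$ and $H^1$, of the smooth divergence-free fields with compact support in $\Omega$. They consist of the divergence-free fields with zero normal trace and with zero trace, respectively [22, Chapter I].

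The *grid* of spacing $H$, always a power of two, has nodes $a\in H\mathbb Z^d$ and edges $e=(a,b)$ with $b=a+H\mathbf 1_i$. A *flow* is a square-summable function $f$ on the edges. We define $\partial\mathbf 1_e=\mathbf 1_b-\mathbf 1_a$ and call $f$ a *circulation* if $\partial f=0$.

Fix an even integer $k\ge4$. Let $\alpha$ be the centered B-spline of order $k$, and let $\beta(t)=\int_{t-1}^t\alpha$. Both have integer knots. Writing $t=(x-a)/H$, we associate with a flow the field

$$
U_Hf=H^{1-d}\sum_{e=(a,a+H\mathbf 1_i)} f_e\,\beta(t_i)\prod_{l\ne i}\alpha(t_l)\,\mathbf 1_i .
$$

Its divergence is $-H^{-d}\sum_a(\partial f)_a\prod_l\alpha(t_l)$, which vanishes exactly when $f$ is a circulation. The ranges of the $U_H$ are nested, and

$$
\|U_Hf\|\simeq H^{1-d/2}|f|,\qquad \|\nabla^sU_Hf\|\lesssim H^{-s}\|U_Hf\|\quad(s=1,2). \tag{2.1}
$$

Following [17], we recover flows by means of a *dual pair*. This is a pair of compactly supported $C^1$ functions such that

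$$
\int\tilde\alpha(t)\alpha(t-l)\,dt=\int\tilde\beta(t)\beta(t-l)\,dt=\delta_{l0},\qquad \tilde\alpha'(t)=\tilde\beta(t+1)-\tilde\beta(t).
$$

The functions $\varphi_a=\prod_l\tilde\alpha(t_l)$ and $\omega_e=H^{-1}\tilde\beta(t_i)\prod_{l\neq i}\tilde\alpha(t_l)\mathbf 1_i$ then satisfy

$$
\nabla\varphi_a=\sum_e(\partial\mathbf 1_e)_a\,\omega_e . \tag{2.2}
$$

Hence $u\mapsto(\int u\cdot\omega_e)_e$ is a left inverse of $U_H$ that takes divergence-free fields to circulations.

We need two dual pairs. The first consists of sufficiently smooth refinable duals from [8], related as in [17]. Denote its left inverse by $\Phi_H$, and put $T^0_H=U_H\Phi_H$. The theory of biorthogonal wavelets on $\mathbb R^d$ [8, 9] gives

$$
\Phi_HT^0_{H/2}=\Phi_H,\qquad \|u-T_H^0u\|+\|u-(T_H^0)^*u\|+H\|\nabla T_H^0u\|\lesssim H\|\nabla u\|, \tag{2.3}
$$

$$
\sum_{H\le1}H^{-2s}\|(T^0_{H/2}-T^0_H)u\|^2\lesssim\|u\|_{H^s(\mathbb R^d)}^2\quad(s=0,1). \tag{2.4}
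$$

Moreover, $T_H^0u\to u$ in $H^1$ as $H\to0$ for every $u\in H^1$. The second pair is chosen to be constant near the integers.

**LEMMA 2.1.** *There is a $C^2$ piecewise polynomial $\gamma$ such that $\tilde\alpha=\gamma(\cdot+1)-\gamma$ and $\tilde\beta=\gamma'$ form a dual pair, and such that on $[l-\frac18,l+\frac18]$ we have $\gamma=0$ for integers $l\le0$ and $\gamma=1$ for integers $l\ge1$.*

*Proof.* Start with a $C^2$ piecewise polynomial $\gamma_0$ equal to $0$ for $t\le\frac14$ and to $1$ for $t\ge\frac34$. We want $\int\gamma\,\alpha(\cdot-l)$ to equal $0$ for $l\le0$ and $1$ for $l\ge1$. Only finitely many of these conditions fail for $\gamma_0$.

The translates of $\alpha$ that do not vanish on $(0,1)$ are linearly independent polynomials there. So there is a $C^2$ piecewise polynomial $\theta$, supported in $[\frac14,\frac34]$, with $\int\theta\,\alpha(\cdot-l)=\delta_{l0}$. Adding finitely many multiples of translates of $\theta$ to $\gamma_0$ enforces all the conditions. The duality of $\tilde\alpha$ follows at once, and that of $\tilde\beta$ follows by integration by parts. □

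From now on $\varphi_a$ and $\omega_e$ refer to this second pair, and $\Psi_H$ denotes its left inverse. Note that $\sum_a\varphi_a=1$. Since $U_H\Psi_H$ is local and bounded and reproduces constants,

$$
\|u-U_H\Psi_Hu\|\lesssim H\|\nabla u\|. \tag{2.5}
$$

Choose $M$ so that all the primal and dual functions attached to an edge are supported within $(M-1)H$ of each of its ends.

**LEMMA 2.2.** *There are constants $C$ and $H_*$ such that, for $H\le H_*$, the grid has a subgraph $\Gamma_H$ with the following properties.*

1. *Its nodes lie in $\Omega$ and satisfy $\rho\ge MH$. It contains every edge whose ends lie in $\Omega$ and satisfy $\rho\ge CH$.*
2. *Every point of $\overline\Omega$ is within $CH$ of one of its nodes.*
3. *Any two of its nodes $a,b$ are joined in $\Gamma_H$ by a path of at most $C|a-b|/H$ edges.*

*Proof.* Call a grid node in $\Omega$ deep if $\rho\ge(M+d)H/c$ there. By (D1), every point of $\overline\Omega$ is within $C'H$ of a deep node, for some $C'\ge1$. By (D2), two deep nodes at distance at most $3C'H$ are joined by a grid path of $O(1)$ edges that stays within $dH$ of the connecting curve. On this path $\rho\ge MH$.

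Let $\Gamma_H$ consist of these paths and all edges between deep nodes. The first two properties follow. For the third, take points at spacing $H$ along a curve from (D2), and connect deep nodes near consecutive points. □

We now move flows onto $\Gamma_H$. For each grid node $a$ within $MH$ of $\Omega$, let $\hat a$ be a nearest node of $\Gamma_H$. For an edge $e=(a,b)$ between such nodes, let $r_H\mathbf 1_e$ be the unit flow along a shortest path in $\Gamma_H$ from $\hat a$ to $\hat b$. For all other edges put $r_H\mathbf 1_e=0$. The map $r_H$ is bounded and fixes flows on $\Gamma_H$. For flows on edges of the first kind,

$$
\partial r_Hf=\sum_a(\partial f)_a\mathbf 1_{\hat a}. \tag{2.6}
$$

Define

$$
V_H=\{U_Hf:\ f\text{ a circulation on }\Gamma_H\},\qquad T_H=U_Hr_H\Phi_H,\qquad \Theta_H=T_H-T_H^0 .
$$

Fields in $V_H$ are supported in $\Omega\cap\{\rho\ge H\}$, so $V_H\subset\mathcal V^1$. By (2.6), $T_H$ projects $\mathcal V^0$ onto $V_H$.

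The kernels of $T_H$ and $T^0_H$ are $O(H^{-d})$ and vanish for $|x-y|>C_1H$, where $C_1$ is a constant. The Cauchy–Schwarz inequality and (D3) therefore give

$$
\|T_Hu\|^2+\|T_H^0u\|^2\lesssim\int(\rho/H)^{1/2}|u|^2 . \tag{2.7}
$$

Since $r_H-I$ vanishes on $\Gamma_H$, we may also choose $C_1$ so that the following holds.

- **(S)** If $u$ vanishes outside $\Omega$, then $\Theta_Hu$ is supported in the strip $\{\rho\le C_1H\}$ and depends only on the values of $u$ in that strip. The same is true of $U_H(r_H-I)\Psi_Hu$.

## 3. Local bases for local constraints.

Consider matrices whose row and column indices have positions in $\overline\Omega$, with $O(1)$ indices in any ball of radius $h$. We call such a matrix *local* if its entries are $O(1)$ and vanish when the two positions are more than a fixed multiple of $h$ apart. A local matrix has bounded norm, and a product of a bounded number of local matrices is local. A ball *carries* a vector if it contains the positions of all its nonzero entries.

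If $C$ has a local right inverse $F$, the columns of $I-FC$ span its nullspace, but they are redundant. The next theorem removes the redundancy while keeping both locality and conditioning. The exchange in (3.1) is modeled on cancellation arguments for stably free modules [1].

**THEOREM 3.1.** *Let $C$ be a local matrix with a local right inverse $F$. Suppose that there are $\eta,\ell_0>0$ such that, for $\ell_0\le\ell\le t_0/h$, every ball of radius $\ell h$ centered in $\overline\Omega$ carries at least $\eta\ell^d$ linearly independent null vectors of $C$. If $h$ is small enough, there are local matrices $N$ and $N^-$ with*

$$
\operatorname{range}N=\ker C,\qquad N^-N=I .
$$

*Their locality constants and the bound on $h$ depend only on the constants in the hypotheses.*

*Proof.* Choose $s\ge1$ with $(5/s)^d\le4^{-d}\eta/2$. By greedy coloring, split the rows of $C$ into a bounded number of batches, each with positions at least $sh$ apart. We impose the batches one at a time, starting from $N=N^-=I$.

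Suppose that $N$ and $N^-$ have the required properties for the earlier batches. Let $C_*$ be the next batch and $F_*$ the corresponding columns of $F$. These columns satisfy the earlier constraints, so $NN^-F_*=F_*$. Thus the local matrix $C_*N$ has the local right inverse $N^-F_*$.

Take a constant $\ell\ge\max(s,4\ell_0)$ such that the entries of $N^-$ and $C_*N$ vanish at distances $\ell h/4$ and greater. Partition the indices into the Voronoi cells of a maximal $\ell h$-separated subset of $\overline\Omega$. The ball of radius $\ell h/4$ about the center of a cell carries at least $\eta(\ell/4)^d$ independent null vectors of $C$. Their images under $N^-$ are independent and are supported in the cell. Hence the cell contains at least $\eta(\ell/4)^d$ columns of $C_*N$.

The rows of $C_*N$ that lie in the cell, or have a nonzero entry in one of its columns, are within $2\ell h$ of its center. There are at most $(5\ell/s)^d$ of them, which is at most half the number of columns. An orthogonal change of coordinates within each cell therefore makes at least half of its columns zero. We can then assign to every row a different zero column in its own cell.

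In the new coordinates, $C_*N=[C'\ \ 0\ \ 0]$, where the middle block consists of the assigned columns and is indexed by the rows. The first block $F'$ of the transformed right inverse is local and satisfies $C'F'=I$. Consider the maps

$$
(w_1,w_3)\mapsto(w_1-F'C'w_1,\ C'w_1,\ w_3),\qquad (x_1,x_2,x_3)\mapsto(x_1+F'x_2,\ x_3). \tag{3.1}
$$

The first is a bijection onto $\{x:C'x_1=0\}$, and the second is its inverse there. Both are local. Composing them with the orthogonal transformations and with $N$, $N^-$ completes the step.

The new column indices form a subset of the old ones, so their density remains bounded. The number of batches was fixed in advance, so all constants remain bounded. □

We apply this theorem to two kinds of velocity space, which the following definition treats together. Given functions $q_z$, write

$$
(Bu)_z=-\int_\Omega q_z\operatorname{div}u,\qquad u\in H_0^1(\Omega)^d.
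$$

**DEFINITION 3.2.** *An admissible pair of size $h$ consists of a space $X\subset H_0^1(\Omega)^d$ with a finite basis $\{v_g\}$ positioned in $\overline\Omega$, and finitely many functions $q_z$ with positions $x_z$, such that the following hold with a constant $C_0$.*

- **(P1)** *Each function is supported within $C_0h$ of its position, and any ball of radius $h$ contains at most $C_0$ positions. Also $|q_z|\le C_0$, and $\sum_zq_z=1$ on $\Omega$. For $v=\sum c_gv_g$,*
$$
C_0^{-1}|c|\le h^{d/2-1}\|v\|\le C_0|c|,\qquad \|\nabla v\|\le C_0h^{-1}\|v\| .
$$
- **(P2)** *Call $z$ active if $(Bv)_z\neq0$ for some $v\in X$. Active positions lie in $\overline\Omega$, and every point of $\Omega$ is within $C_0h$ of one. A link from $z$ to $z'$ is a field $v\in X$ with $Bv=\mathbf 1_{z'}-\mathbf 1_z$, whose coefficients are bounded by $C_0$ and positioned within $C_0h$ of $x_z$. Any two active indices are joined by a chain of at most $C_0(1+|x_z-x_{z'}|/h)$ links.*
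- **(P3)** *Every ball of radius $C_0h$ contained in $\Omega$ carries the coefficients of a nonzero $v\in X$ with $Bv=0$.*

For example, let $X=\{U_hf:f\text{ a flow on }\Gamma_h\}$, and let the $q_z$ be the functions $\varphi_z$ of spacing $h$ that do not vanish on $\Omega$. Then $BU_hf=\partial f$ by (2.2). Edges provide the links, and grid squares provide (P3). By Lemma 2.2, this *spline pair* is admissible with a constant independent of $h$.

Given an admissible pair and a coarser grid of spacing $H$, define

$$
(\Psi^h_Hu)_e=\int u\cdot\omega_e+\sum_z\int q_z(x)\operatorname{div}u(x)\Big(\int_{x_z}^x\omega_e\cdot dl\Big)dx,\qquad R=r_H\Psi_H^h . \tag{3.2}
$$

The inner integral follows the path that changes one coordinate at a time, in a fixed order. The second term makes $R$ compatible with the discrete divergence. Indeed, replace $\omega_e$ in (3.2) by a gradient $\nabla\varphi$. Integration by parts and $\sum q_z=1$ show that the result is

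$$
\sum_z\varphi(x_z)(Bu)_z . \tag{3.3}
$$

For each node $a$ of $\Gamma_H$, choose an active index $z_a$ nearest to $a$, and call it a *root*.

**LEMMA 3.3.** *There is a constant $K_0$, depending only on $C_0$, $k$, and $\Omega$, such that the following hold when $K_0h\le H\le H_*$.*

1. *If $u\in H_0^1(\Omega)^d$ and $Bu=0$, then $Ru$ is a circulation on $\Gamma_H$. If $u\in V_H$, then $U_HRu=u$.*
2. *For every edge $e=(a,b)$ of $\Gamma_H$ there is $\pi_e\in X$ with $B\pi_e=\mathbf 1_{z_b}-\mathbf 1_{z_a}$ and $R\pi_e=\mathbf 1_e$.*
3. *Suppose also that $H\le K_1h$ and that $h$ is small enough. Then the coefficient vectors of the $\pi_e$ form a local matrix, and*
$$
Y=\{u\in X:Bu=0,\ Ru=0\}
$$
*has a local basis matrix with a local left inverse. Here the constants also depend on $K_1$.*

*Proof.* For large $K_0$, each $x_{z_a}$ is within $H/8$ of $a$, so $\varphi_b(x_{z_a})=\delta_{ab}$ for all grid nodes $b$. From (2.2), (3.3), and (2.6),

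$$
Bu=\sum_a\mu_a\mathbf 1_{z_a}\quad\Longrightarrow\quad\partial Ru=\mu . \tag{3.4}
$$

This proves the first assertion of part 1. The second holds because the last term in (3.2) vanishes for divergence-free $u$.

For part 2, take points at spacing at most $h$ along the segment $e$, and join active indices near consecutive points by short chains of links. The sum $\pi_e$ of these links has the required divergence. Its support, and all paths in (3.2) that contribute for $u=\pi_e$, lie within $O(h)$ of the segment. For large $K_0$ they lie in the box of points within $H/8$ of the segment in the maximum norm.

Let $e$ have direction $i$. By Lemma 2.1, $\omega_{e'}$ vanishes on this box unless $e'=(a',b')$ lies on the same grid line as $e$. In that case it equals the gradient of $\gamma((x_i-a_i')/H)$. The values of this function at $x_{z_b}$ and $x_{z_a}$ differ by $\delta_{ee'}$. So (3.3) gives $\Psi_H^h\pi_e=\mathbf 1_e$, and hence $R\pi_e=\mathbf 1_e$.

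For part 3, let $C$ consist of the rows of $R$ and the active rows of $B$ other than the roots. This matrix is local, and (3.4) shows that its nullspace is $Y$. We construct a right inverse column by column. For the row $e$, take $\pi_e$. For the row $z$, let $t_z$ be the sum of a chain of $O(H/h)$ links from a nearest root to $z$, and take $t_z-\sum_e(Rt_z)_e\pi_e$. These columns form a local right inverse.

Finally, by (D1) and (P3), a ball of radius $\ell h\le t_0$, with $\ell$ large, carries at least $2\eta\ell^d$ independent null vectors of $B$. Here $\eta>0$ does not depend on $H/h$. Only $O((1+\ell h/H)^d)$ rows of $R$ involve these vectors, again with a constant independent of $H/h$. For large $K_0$ and $\ell\ge H/h$, this number is at most $\eta\ell^d$. Theorem 3.1 now applies. □

## 4. Wavelet basis for the continuous problem.

Let $H_j=K^{-j}H_0$, where $K$ is a large power of two. We write $V_j$, $T_j$, and so on for the objects of spacing $H_j$. We first fix $K$ large enough for Lemma 3.3, applied to the spline pair, and for the arguments below. We then take $H_0$ small enough for Lemmas 2.2 and 3.3.

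A field in $V_{j-1}$ is supported where $\rho\ge KH_j$. For large $K$, its coefficients on the grid of spacing $H_j$ therefore lie on $\Gamma_j$. Thus $V_{j-1}\subset V_j$, and

$$
V_j=V_{j-1}\oplus W_j,\qquad W_j=V_j\cap\ker T_{j-1}\quad(j\ge1).
$$

Put $W_0=V_0$. Near the boundary $T_{j-1}T_j$ may differ from $T_{j-1}$, so stability of this splitting requires an argument.

**LEMMA 4.1.** *If $K$ is large enough, then for all $J$ and all $w_j\in W_j$,*

$$
\Big\|\nabla^s\sum_{j=0}^Jw_j\Big\|^2\simeq\sum_{j=0}^JH_j^{-2s}\|w_j\|^2\qquad(s=0,1).
$$

*Proof.* We begin with the upper bounds. For $i\le j$, integration by parts and (2.1) give

$$
|(\nabla w_i,\nabla w_j)|\lesssim\frac{H_j}{H_i}\,\frac{\|w_i\|}{H_i}\,\frac{\|w_j\|}{H_j}.
$$

Summing the geometric series proves the upper bound for $s=1$.

For $s=0$, let $i\le j-2$. By (S), the field $T^0_{j-1}w_j=-\Theta_{j-1}w_j$ is supported where $\rho\le C_1H_{j-1}$. If $K>C_1$, it is orthogonal to $w_i$. Hence (2.3) gives

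$$
|(w_i,w_j)|=|(w_i-(T^0_{j-1})^*w_i,\,w_j)|\lesssim\frac{H_{j-1}}{H_i}\|w_i\|\,\|w_j\|.
$$

Together with the Cauchy–Schwarz inequality for adjacent levels, this proves the upper bound.

For the lower bounds put $u_j=w_0+\dots+w_j$ and $u=u_J$, so that $u_j=T_ju_{j+1}$. We compare with the projections on $\mathbb R^d$ by setting $g_j=u_j-T_j^0u$. By (2.3), $T_jT^0_{j+1}=T_j$. Therefore

$$
g_J=0,\qquad g_j=T_jg_{j+1}+\Theta_ju .
$$

Downward induction shows that $g_j$ is supported where $\rho\le2C_1H_j$. So (2.7) gives $\|T_jg_{j+1}\|\lesssim K^{-1/4}\|g_{j+1}\|$, with a constant independent of $K$. For large $K$,

$$
\|g_j\|\le\tfrac12\|g_{j+1}\|+\|\Theta_ju\| .
$$

Multiply by $H_j^{-s}\le H_{j+1}^{-s}$ and take the $\ell^2$ norm in $j$. Using (S), (2.7), and (D3), we obtain

$$
\sum_jH_j^{-2s}\|g_j\|^2\lesssim\sum_jH_j^{-2s}\|\Theta_ju\|^2
\lesssim\int|u|^2\sum_{j:\,C_1H_j\ge\rho}H_j^{-2s}\Big(\frac{\rho}{H_j}\Big)^{1/2}
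\lesssim\|\rho^{-s}u\|^2\lesssim\|\nabla^su\|^2 .
$$

Now $w_0=T_0^0u+g_0$, and $w_j=(T_j^0-T_{j-1}^0)u+g_j-g_{j-1}$ for $j\ge1$. The lower bounds follow from (2.4) and the Poincaré inequality. □

It remains to find a basis of $W_j$. We use the change of complement introduced by Carnicer, Dahmen, and Peña [6].

**THEOREM 4.2.** *Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded, connected Lipschitz domain, and let $k\ge4$ be even. There are divergence-free $C^{k-2}$ spline fields $\psi_\lambda$, each with a scale $H_\lambda\in\{H_0,H_1,\dots\}$, that have the following properties.*

1. *The support of $\psi_\lambda$ is a compact subset of $\Omega$ of diameter $O(H_\lambda)$. A ball of radius $H_j$ meets $O(1)$ supports of scale $H_j$.*
2. *For $s=0$ and $s=1$, the fields $H_\lambda^s\psi_\lambda$ form a Riesz basis of $\mathcal V^s$. In particular,*
$$
\Big\|\nabla^s\sum_\lambda c_\lambda\psi_\lambda\Big\|^2\simeq\sum_\lambda H_\lambda^{-2s}c_\lambda^2 . \tag{4.1}
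$$
3. *The coefficient $c_\lambda$ of a field in $\mathcal V^0$ depends only on its values within $O(H_\lambda)$ of the support of $\psi_\lambda$.*

*Proof.* For $W_0$ take any orthonormal basis. For $j\ge1$, apply Lemma 3.3 to the spline pair with $h=H_j$ and $H=H_{j-1}$. Then $S=U_{j-1}R$ is a bounded local projection of $V_j$ onto $V_{j-1}$. Its kernel $Y$ has a local basis $\{y_g\}$ with a local left inverse, so

$$
\Big\|\sum_gc_gy_g\Big\|\simeq H_j^{1-d/2}|c| .
$$

Both $S$ and $T_{j-1}$ project onto $V_{j-1}$. Hence $I-T_{j-1}$ maps $Y$ onto $W_j$, with inverse $I-S$. The fields $H_j^{d/2-1}(I-T_{j-1})y_g$ are therefore a local basis of $W_j$ that is uniformly stable in $L^2$. This proves part 1, and Lemma 4.1 gives (4.1).

If $u$ is smooth and divergence-free with compact support in $\Omega$, then $T_ju=T_j^0u$ for large $j$, and these fields converge to $u$ in $H^1$. Thus the span of the $\psi_\lambda$ is dense in both spaces, which proves part 2.

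By density and uniform boundedness, $T_Ju\to u$ for all $u\in\mathcal V^0$. The sum of the components of $u$ up to level $j$ is thus $\lim_{J\to\infty}T_jT_{j+1}\cdots T_Ju$. Its value at a point depends only on $u$ within $\sum_{i\ge j}C_1H_i\le2C_1H_j$ of that point. The coefficients in $W_j$ are then obtained by applying $I-S$ and the local left inverse. This proves part 3. □

## 5. Nullspace basis for the finite element problem.

Let $\Omega$ now be a Lipschitz polyhedron with a conforming, shape-regular, quasi-uniform mesh of simplices or parallelepipeds of size $h$. We make two assumptions on the element.

- **(E1)** Velocities and pressures are piecewise polynomials of bounded degree, with bases $\{v_g\}$ and $\{q_z\}$ that are positioned in $\overline\Omega$ and satisfy (P1). The velocity space $X\subset H_0^1(\Omega)^d$ contains the continuous piecewise linear (or multilinear) fields that vanish on $\partial\Omega$.
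- **(E2)** Any two pressure basis functions whose closed supports intersect are joined by a link.

The usual nodal bases satisfy (E1) after the velocities are scaled by $h^{1-d}$. Assumption (E2) is our local inf-sup condition, of the kind established in macroelement proofs of stability [4, 20].

For example, consider the simplicial Taylor–Hood element of any velocity degree at least two, on a mesh in which every simplex has an interior vertex. Let $a$ be an interior vertex, $\lambda_a$ its hat function, and $t_{ab}$ the unit tangents of its edges. For a pressure $q$, the field

$$
v=\sum_b\lambda_a\lambda_b\,(t_{ab}\cdot\nabla q)\,t_{ab}
$$

belongs to $X$ and is supported in the star of $a$. With norms taken over that star,

$$
-\int q\operatorname{div}v\gtrsim\|\nabla q\|^2,\qquad \|\nabla v\|\lesssim h^{-1}\|\nabla q\|.
$$

Also $|q(x_z)-q(x_{z'})|\lesssim h^{1-d/2}\|\nabla q\|$ for any two pressure nodes of the star. By duality these nodes are joined by a link. The stars cover the mesh, so adding a bounded number of such links gives (E2).

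The assumptions give an admissible pair. Indeed, the supports of the $q_z$ cover $\overline\Omega$, so (P2) follows from (E2) along the curves in (D2). To verify (P3), we construct a local Fortin operator $F_h:H_0^1(\Omega)^d\to X$ with

$$
BF_hu=Bu,\qquad\|u-F_hu\|+h\|\nabla F_hu\|\lesssim h\|\nabla u\| . \tag{5.1}
$$

Let $I_h$ be the Scott–Zhang operator [19], and split $u-I_hu$ into the pieces $\epsilon_a=\lambda_a(u-I_hu)$, one for each mesh vertex. The vector $B\epsilon_a$ has $O(1)$ nonzero entries, which sum to zero and are $O(h^{d/2}\|\nabla\epsilon_a\|)$. Routing these entries to one nearby index along fixed short chains of links gives $s_a\in X$ with $Bs_a=B\epsilon_a$ and $\|s_a\|\lesssim h\|\nabla\epsilon_a\|$. Then $F_hu=I_hu+\sum_as_a$ satisfies (5.1).

Now apply $F_h$ to a fixed smooth divergence-free bump, scaled to have diameter a large multiple of $h$. The result is nonzero by (5.1). This proves (P3), after $C_0$ is enlarged.

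The spline spaces can now serve as coarse spaces, in the spirit of the auxiliary space method [23]. We need, in addition, a direct sum. Operation counts refer to exact arithmetic, with comparisons, square roots, and rounding to an integer at unit cost. Note that $n=\dim X\simeq h^{-d}$.

**THEOREM 5.1.** *Let $\Omega$ be a bounded, connected Lipschitz polyhedron with a mesh as above, and assume (E1) and (E2). Then $\{u\in X:Bu=0\}$ has a basis $Z=[z_\lambda]$, with scales $h\lesssim H_\lambda\lesssim1$, such that $z_\lambda$ has support of diameter $O(H_\lambda)$ and*

$$
\|Zc\|^2\simeq\sum_\lambda c_\lambda^2,\qquad\|\nabla Zc\|^2\simeq\sum_\lambda H_\lambda^{-2}c_\lambda^2 . \tag{5.2}
$$

*A factored form of $Z$ can be constructed in $O(n)$ operations. Products with $Z$ and $Z^T$, and recovery of $c$ from $Zc$, each take $O(n)$ operations. The constants are independent of $h$.*

*Proof.* If $h$ is bounded below, an $L^2$-orthonormal basis suffices. Otherwise take $K_0$ from Lemma 3.3 for the finite element pair. Let $J$ be the largest index with $H_J\ge K_0h$, so that $H_J\simeq h$. Let $R$, $\pi_e$, and $Y$ be as in that lemma with $H=H_J$, and put $S=U_JR$.

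The contribution of the second term in (3.2) to $Su$ has norm $O(h\|\operatorname{div}u\|)$. By (S) and Hardy's inequality, $\|U_J(r_J-I)\Psi_Ju\|\lesssim h\|\nabla u\|$. Together with (2.5), these bounds show that, for $u\in H_0^1(\Omega)^d$,

$$
\|Su\|\lesssim\|u\|+h\|\nabla u\|,\qquad\|u-Su\|+h\|\nabla Su\|\lesssim h\|\nabla u\| . \tag{5.3}
$$

For the gradient term we have applied (2.1) to $Su-T_J^0u$ and used (2.3).

In the opposite direction, define for $v\in V_J$

$$
\Pi v=F_hv+\sum_e\big(R(v-F_hv)\big)_e\,\pi_e .
$$

Since $B(v-F_hv)=0$, the coefficients in the sum form a circulation. Hence $B\Pi v=0$. Also $R\Pi v=Rv$, so $S\Pi v=v$. From (5.1), (5.3), and the locality of the $\pi_e$, the sum has norm $O(h\|\nabla v\|)$. The inverse inequalities then give

$$
\|\Pi v\|\lesssim\|v\|,\qquad\|\nabla\Pi v\|\lesssim\|\nabla v\| . \tag{5.4}
$$

Every $u\in X$ with $Bu=0$ therefore has the unique decomposition

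$$
u=\Pi v+y,\qquad v=Su\in V_J,\quad y\in Y .
$$

By (5.3) and (5.4), $\|\nabla^su\|\simeq\|\nabla^sv\|+\|\nabla^sy\|$ for $s=0,1$. Since $Sy=0$, (5.3) and (P1) also give $\|\nabla y\|\simeq h^{-1}\|y\|$.

Take as basis the fields $\Pi\psi_\lambda$ of levels $0,\dots,J$, together with the local basis of $Y$ multiplied by $h^{d/2-1}$. Assign the scale $h$ to the latter fields. Theorem 4.2 gives (5.2) and the statement on supports.

To compute $Zc$, start from the level-zero spline. For $j=1,\dots,J$, refine the current spline to spacing $H_j$ and add the level-$j$ wavelets. Finally apply $\Pi$ and add the component in $Y$. Step $j$ uses matrices with $O(H_j^{-d})$ nonzeros, and $\sum_{j\le J}H_j^{-d}=O(n)$. Transposing the steps gives $Z^T$. To recover $c$, reverse them using $S$, the $T_j$, and the local left inverses.

The matrices are built from searches in neighborhoods of bounded size, linear algebra on blocks of bounded size, refinement masks, and integrals of piecewise polynomials over a bounded number of polytopes. The colorings and separated sets in Theorem 3.1 are found greedily after sorting positions into grid cells. The work at level $j$ is again $O(H_j^{-d})$. □

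## 6. Schilders' factorization with the new basis.

The rows of $B$ in section 5 sum to zero, and the links show that this is their only dependence. We delete one row to obtain the full-rank matrix in (1.1). Let $B_1$ be any nonsingular block of columns, ordered first, and let $Z_2$ consist of the last $n-m$ rows of $Z$. A null vector is determined by these rows, so $Z_2$ is nonsingular. We choose

$$
L_2=Z_2^{-T},\qquad D_2=\operatorname{diag}(\nu H_\lambda^{-2}+\sigma). \tag{6.1}
$$

**THEOREM 6.1.** *Under the assumptions of Theorem 5.1, let $\mathcal P$ be given by (1.2) and (6.1), with any $L_1$, any $E$, and any symmetric $D_1$. There is a constant $C$, independent of $h$, $\nu$, $\sigma$, and these choices, such that*

- *all eigenvalues of $\mathcal P^{-1}\mathcal A$ lie in $[C^{-1},C]$;*
- *for $0<\varepsilon\le\frac12$, the preconditioned CG method [10, Algorithm 3.1] reduces the $A$-norm of the velocity error by a factor $\varepsilon$ in $O(n\log(1/\varepsilon))$ exact operations, including setup. Every iterate satisfies $Bu=b_2$.*

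*Proof.* Keller, Gould, and Wathen [16] showed that $\mathcal P^{-1}\mathcal A$ has the eigenvalue $1$ with multiplicity $2m$, and that its other eigenvalues are those of the pencil $(Z^TAZ,Z^TGZ)$. By (1.3), $Z^TGZ=D_2$, and by (5.2), $c^TZ^TAZc\simeq c^TD_2c$. This proves the first statement. The standard CG estimate then gives $O(\log(1/\varepsilon))$ iterations.

The preconditioning step is multiplication by $Z(Z^TGZ)^{-1}Z^T=ZD_2^{-1}Z^T$. It takes $O(n)$ operations and needs no solve with $B_1$. To find a feasible starting point, choose a spanning tree of the graph of links, rooted at the deleted index. Elimination from the leaves gives a combination of links with divergence $b_2$ in $O(n)$ operations. □

Only the diagonal factor $D_2$ changes when $\nu$ or $\sigma$ changes. Our last result shows that, for the choices of $D_2$ tested in [10], a better selection of $B_1$ cannot replace the factor $L_2$. Here $A_{2,2}$ is the block of $A$ corresponding to the columns of $B_2$.

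**PROPOSITION 6.2.** *Consider the $P_2$–$P_1$ Taylor–Hood element in its nodal basis, on meshes as in section 5, with $\nu=1$ and $\sigma=0$. Let $L_2=I$, and let $D_2$ be either $A_{2,2}$ or any positive diagonal matrix. For every nonsingular $B_1$, with $Z$ as in (1.3), the extreme eigenvalues of $(Z^TAZ,D_2)$ satisfy $\lambda_{\max}/\lambda_{\min}\gtrsim h^{-2}$.*

*Proof.* We may assume that $h$ is small, and we use nodal values as coordinates. Apply $F_h$ to a fixed smooth, compactly supported, divergence-free field that equals $(1,\dots,1)^T$ near a closed ball $O\subset\Omega$. This gives a null vector $u$ with $u^TAu\lesssim1$ and all nodal values in $O$ equal to one.

Place $\gtrsim h^{-d}$ disjoint balls of radius $\ell h$ in $O$, where $\ell$ is a large constant. Each contains $\gtrsim\ell^d$ edge midpoints, while only $O(\ell^{d-1})$ vertices outside it are coupled to its unknowns. So the unknowns of any one velocity component outnumber the constraints on them. For every component, each ball thus carries a nonzero null vector $w$ in that component alone, and $w^TAw\simeq h^{d-2}|w|^2$.

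Suppose that $D_2$ is diagonal. From $w^TAw\le\lambda_{\max}w_2^TD_2w_2$, its entries in each ball have sum $\gtrsim h^{d-2}/\lambda_{\max}$. Hence $u_2^TD_2u_2\gtrsim h^{-2}/\lambda_{\max}$, and $\lambda_{\min}\lesssim h^2\lambda_{\max}$.

Suppose that $D_2=A_{2,2}$. Then $w_2^TD_2w_2\lesssim h^{d-2}|w|^2$, so $\lambda_{\max}\gtrsim1$. Each ball contains all the nonzero entries of some row of $B$, and hence an unknown belonging to $B_1$. The null vector in the same component shows that this component also has an unknown belonging to $B_2$ in the ball. That component of the field with coefficients $(0,u_2)$ therefore takes both values $0$ and $1$ there. Each ball contributes $\gtrsim h^{d-2}$ to its energy, so $u_2^TD_2u_2\gtrsim h^{-2}$ and $\lambda_{\min}\lesssim h^2$. □

## 7. Conclusion.

We have shown that locally inf-sup stable Stokes elements on quasi-uniform meshes of a Lipschitz polyhedron have a divergence-free basis that is uniformly stable in $L^2$ and $H^1$ and can be applied in linear time. Used as the factor $L_2$, it makes Schilders' factorization a method of optimal complexity for the velocity. The same construction gives compactly supported divergence-free wavelet bases on all bounded Lipschitz domains.

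The results are theoretical, and we report no numerical experiments. The constants depend on the domain, and those produced by our proofs are large. We have not analyzed rounding errors or the error in a recovered pressure, and strongly graded meshes are not covered. The wavelets of Theorem 4.2 vanish near the boundary and are not designed for high-order approximation there. This does not affect the accuracy of the finite element method, since the basis of Theorem 5.1 spans the whole discrete nullspace.
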